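# A SHORT PROOF OF NORVAIŠA'S LAWS OF LARGE NUMBERS FOR L-STATISTICS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Let $L_n=\sum_{i\le n} g(X_{n:i})\int_{(i-1)/n}^{i/n}J(u)\,du$, where the $X_{n:i}$ are the order statistics of an iid sample, $J$ is integrable, and $g$ is left-continuous and locally of bounded variation. Under an integrability condition on $J$ and the variation of $g$, Norvaiša proved that $L_n$ inherits the strong or the weak law of large numbers from the empirical distribution function, viewed in a quasi-Banach function space. The space is arbitrary, provided that a superposition operator determined by $J$ maps it into $\mathbb L_1$. We give a short proof which does not use the continuity of superposition operators. His sufficient conditions for power-bounded $J$ are then obtained without any law of large numbers in a function space.

**Key words:** $L$-statistics, Law of Large Numbers, Empirical Distribution Function, Gliding Hump.

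**AMS (MOS) subject classifications:** 60F15, 62G30, 47H30.

## 1. Introduction

Wellner [13] and van Zwet [15] found general sufficient conditions for the strong law of large numbers (SLLN) for $L$-statistics. Mason [10] obtained an exact criterion for uniform samples, weights $(i/n)^{p-1}$ and a nonnegative nonincreasing $g$: both $t^{p-1}g(t)$ and $g^{1/p}(t)$ have to be integrable. Norvaiša [11] explained such conditions by a general principle, which also covers the weak law (WLLN). His main result, Theorem 6.1 of [11], transfers either law from the empirical distribution function (df) in a quasi-Banach function space $\mathbb B$ to the $L$-statistic. It requires that $g$ be left-continuous and locally of bounded variation, that an integrability condition hold, and that a certain superposition operator $\Phi$ map $\mathbb B$ into $\mathbb L_1$. Later strong laws, including some for dependent data, are set in particular spaces: Lebesgue spaces [2, 6], weighted sup-norm spaces [14] and Orlicz spaces [4].

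The only proof of the general principle known to us is the original one. It quotes a quasi-Banach version of Krasnosel'skii's theorem, according to which $\Phi$ is automatically continuous [7, 8, 9]; see also [1]. The classical proof of that theorem combines continuity in measure with a gliding hump construction on sets of small measure. The shortest proof we know is the one given for Lebesgue spaces by Ekeland and Temam [5, Chapter IV]. It extracts an almost everywhere convergent subsequence, builds an integrable majorant by a measurable choice of a maximizing index, and applies dominated convergence.

Our observation is that the continuity of $\Phi$ is not needed. The error of the $L$-statistic is an integral over the range of the observations, and the Glivenko-Cantelli theorem controls this integral on every compact interval. It is therefore enough to find one compact interval outside of which $\Phi f$ has a small integral for all $f$ in a small ball of $\mathbb B$. Summing a single series of disjointly supported functions shows that such an interval exists. The resulting proof uses no convergence in measure, no almost everywhere convergent subsequence, no majorant and no measurable choice. It does not have to identify the limit of the empirical df in $\mathbb B$, and one inequality gives both laws.

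The ingredients are old. The integral representation is standard (cf. [12, Chapter 19]), and gluing functions along disjoint sets is the device of Krasnosel'skii [8]. Lemma 3.1 below is the easy fragment of his theorem; our contribution is that this fragment suffices. The division into a middle part and two tails is also familiar, and is applied to the empirical df in [11, Section 4].

## 2. Results

Let $X_1,X_2,\dots$ be iid random variables with a non-degenerate df $F$, and let $\mathbb F_n$ be the empirical df of the first $n$ of them. Put $a=\inf\{t:F(t)>0\}$, $b=\sup\{t:F(t)<1\}$ and $T=(a,b)$. Throughout, $J$ is Lebesgue integrable over $(0,1)$, and $g$ is a left-continuous function on $T$ of bounded variation on compact subintervals. The $X_i$ take their values in $T$, as they must for $g(X_i)$ to be defined. Let $dg$ be the signed Radon measure with $dg([x,y))=g(y)-g(x)$, and let $\mu$ be its total variation measure.

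For a df $G$, write $G^{-1}(u)=\inf\{x:G(x)\ge u\}$. The $L$-statistic and its intended limit are

$$L_n=\sum_{i=1}^n g(X_{n:i})\int_{(i-1)/n}^{i/n}J\,du=\int_0^1 J\,g(\mathbb F_n^{-1})\,du,\qquad \theta=\int_0^1 J\,g(F^{-1})\,du .$$

The SLLN (the WLLN) for $L_n$ is the statement that $L_n\to\theta$ almost surely (in probability).

Fix $c\in T$. Put $V(x)=\mu([x,c))$ for $x<c$ and $V(x)=\mu([c,x))$ for $x\ge c$. Since $|g-g(c)|\le V$, the number $\theta$ is well defined when

$$\int_0^1|J|\,V(F^{-1})\,du<\infty. \tag{2.1}$$

Following [11], symmetrize $\mathbb F_n$ and $F$ by setting

$$\mathbb S_n=\mathbb 1_{[c,b)}-\mathbb F_n,\qquad m=\mathbb 1_{[c,b)}-F\qquad\text{on }T.$$

Then $|m|\le\gamma_0:=\max\{F(c),1-F(c)\}<1$. (In [11] it is assumed for convenience that $F(c)=1/2$.) Fix $\gamma\in(\gamma_0,1)$ and define the *superposition operator*

$$\Phi f(t)=\int_{|m(t)|}^{|f(t)|\wedge\gamma}J_c(s,t)\,ds,\qquad J_c(s,t)=\begin{cases}J(s),&t<c,\\ J(1-s),&t\ge c.\end{cases} \tag{2.2}$$

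A *quasi-Banach function space* over $(T,\mu)$ is a linear space $\mathbb B$ of $\mu$-measurable functions, identified when equal $\mu$-a.e., with the following two properties.

(1) It is complete under a quasi-norm, which satisfies $\|f_1+f_2\|\le\kappa(\|f_1\|+\|f_2\|)$ for a constant $\kappa\ge1$.

(2) If $f_1$ is measurable, $f_2\in\mathbb B$ and $|f_1|\le|f_2|$, then $f_1\in\mathbb B$ and $\|f_1\|\le\|f_2\|$.

We set $\|f\|=\infty$ for $f\notin\mathbb B$. The *SLLN (the WLLN) in $\mathbb B$* for $\mathbb F_n$ is the statement that $\|\mathbb S_n-h\|\to0$ almost surely (in probability) for some $h\in\mathbb B$. Outer probability is understood if $\|\mathbb S_n-h\|$ is not measurable.

The first statement is Theorem 6.1 of [11].

**Theorem 2.1:** *Assume (2.1), and let $\mathbb B$ be a quasi-Banach function space over $(T,\mu)$ which $\Phi$ maps into $\mathbb L_1(T,\mu)$. If $\mathbb F_n$ satisfies the SLLN in $\mathbb B$, then $L_n\to\theta$ almost surely. If $\mathbb F_n$ satisfies the WLLN in $\mathbb B$, then $L_n\to\theta$ in probability.*

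The second is Corollary 6.2 of [11], where its proof also draws on Talagrand's work on the Glivenko-Cantelli problem. We prove it directly.

**Theorem 2.2:** *Let $0<p,q<\infty$. Suppose that $|J(u)|\le Mu^{p-1}(1-u)^{q-1}$ a.e. for a constant $M$, and that*

$$\int_{(a,c)}V\,dF^p+\int_{[c,b)}V\,d\big(-(1-F)^q\big)<\infty. \tag{2.3}$$

*Then (2.1) holds and $L_n\to\theta$ in probability. The convergence is almost sure if, in addition,*

$$\int_{(a,c)}V^{1/p}\,dF+\int_{[c,b)}V^{1/q}\,dF<\infty. \tag{2.4}$$

Sections 3 and 4 supply the tail estimates for Theorems 2.1 and 2.2, respectively, and Section 5 applies them to $L_n$. The whole proof of Theorem 2.1 consists of Lemma 3.1, Lemma 5.1 and the paragraph after the latter. It is remarked in [11] that the theorem extends to dependent, non-identically distributed observations. Proposition 5.2 proves this extension, in which the limit $h$ is taken to be $m$.

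## 3. Superposition Operators

All that we use of the formula (2.2) in this section is that $\Phi f(t)$ depends on $f$ only through the value $f(t)$.

**Lemma 3.1:** *Suppose that $\Phi$ maps a quasi-Banach function space $\mathbb B$ into $\mathbb L_1(T,\mu)$. For every $h\in\mathbb B$ and $\epsilon>0$ there are $\delta>0$ and a compact interval $I\subset T$ such that*

$$\int_{T\setminus I}|\Phi f|\,d\mu\le\epsilon\qquad\text{whenever }\|f-h\|\le\delta .$$

**Proof:** Suppose not, and start from any compact interval $I_1\subset T$. Given $I_k$, there is an $f_k$ with $\|f_k-h\|\le(2\kappa)^{-k}$ and $\int_{T\setminus I_k}|\Phi f_k|\,d\mu>\epsilon$. By monotone convergence, there is then a compact interval $I_{k+1}$, $I_k\subset I_{k+1}\subset T$, with

$$\int_{D_k}|\Phi f_k|\,d\mu>\epsilon,\qquad D_k:=I_{k+1}\setminus I_k .$$

The sets $D_k$ are disjoint. The functions $e_k=(f_k-h)\mathbb 1_{D_k}$ satisfy $\|e_k\|\le(2\kappa)^{-k}$, and hence

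$$\|e_j+\dots+e_l\|\le\sum_{k=j}^l\kappa^{k-j+1}\|e_k\|\le2^{1-j}. \tag{3.1}$$

Thus $s_N=h+e_1+\dots+e_N$ converges to some $f\in\mathbb B$. For $N\ge k$ we have $s_N=f_k$ on $D_k$, so $\|(f-f_k)\mathbb 1_{D_k}\|\le\|f-s_N\|\to0$. Therefore $f=f_k$ a.e. on $D_k$, and

$$\int_T|\Phi f|\,d\mu\ge\sum_k\int_{D_k}|\Phi f_k|\,d\mu=\infty,$$

contrary to the hypothesis. $\square$

## 4. Empirical Distribution Functions

This section is needed only for Theorem 2.2. For a compact interval $I=[\alpha,\beta]\subset T$ containing $c$, put

$$\rho_I(f)=\int_{(a,\alpha)}|f|^p\,d\mu+\int_{(\beta,b)}|f|^q\,d\mu .$$

We shall use the theorem of Daniels [3] (see also [12]): if $\mathbb G_n$ is the empirical df of $n$ independent Uniform $(0,1)$ variables, then

$$Pr\Big(\sup_{0<u\le1}\mathbb G_n(u)/u\ge\lambda\Big)=1/\lambda,\qquad\lambda>1 .$$

Its use here, and the treatment of exponents less than one, are taken from the proofs of Theorems 4.3 and 4.2 in [11].

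**Lemma 4.1:** *Assume (2.3) and let $\epsilon>0$.*

(1) *There is an $I$ such that $Pr(\rho_I(m)+\rho_I(\mathbb S_n)>\epsilon)\le\epsilon$ for all $n$.*

(2) *If (2.4) also holds, there is an $I$ such that, almost surely, $\rho_I(m)+\rho_I(\mathbb S_n)\le\epsilon$ for all large $n$.*

**Proof:** By Tonelli's theorem, (2.3) says that

$$\int_{(a,c)}F^p\,d\mu+\int_{[c,b)}(1-F)^q\,d\mu<\infty. \tag{4.1}$$

Hence $\rho_I(m)\to0$ as $I\uparrow T$.

(1) We may take $X_i=F^{-1}(U_i)$ with independent uniform $U_i$. Daniels' theorem, applied to the $U_i$ and to the $1-U_i$, shows that $|\mathbb S_n|\le\lambda|m|$ on $T$ with probability at least $1-2/\lambda$. Take $\lambda>1$ with $2/\lambda\le\epsilon$, and then $I$ with $(1+\lambda^p+\lambda^q)\rho_I(m)\le\epsilon$.

(2) If $p\ge1$, Minkowski's inequality and Kolmogorov's SLLN give

$$\Big(\int_{(a,\alpha)}\mathbb F_n^p\,d\mu\Big)^{1/p}\le\frac1n\sum_{i=1}^nV^{1/p}(X_i)\mathbb 1\{X_i<\alpha\}\longrightarrow\int_{(a,\alpha)}V^{1/p}\,dF\quad\text{a.s.}$$

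If $p<1$, then $x^p\le y^p+xy^{p-1}$ for $x\ge0$ and $y>0$, as one sees by separating the cases $x\le y$ and $x>y$. Kolmogorov's SLLN now gives

$$\int_{(a,\alpha)}\mathbb F_n^p\,d\mu\le\int_{(a,\alpha)}F^p\,d\mu+\frac1n\sum_{i=1}^n\int_{[X_i,\alpha)}F^{p-1}\,d\mu\longrightarrow2\int_{(a,\alpha)}F^p\,d\mu\quad\text{a.s.}$$

In both cases the limit is a constant which tends to zero as $\alpha\downarrow a$. The same estimates apply on $(\beta,b)$ to $1-\mathbb F_n(t)=n^{-1}\sum_i\mathbb 1\{t<X_i\}$, with $q$ and $1-F$ in place of $p$ and $F$. Any sufficiently large $I$ therefore has the required property. $\square$

## 5. Laws of Large Numbers for $L$-Statistics

Put $\Delta_n=\sup_t|\mathbb F_n(t)-F(t)|$. By the Glivenko-Cantelli theorem, $\Delta_n\to0$ almost surely. The next lemma is deterministic.

**Lemma 5.1:** *Assume (2.1). For every compact interval $I\subset T$ and every $\epsilon>0$ there is an $\eta>0$, independent of the sample and of $n$, such that*

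$$|L_n-\theta|\le\epsilon+\int_{T\setminus I}|\Phi\mathbb S_n|\,d\mu\qquad\text{whenever }\Delta_n\le\eta .$$

**Proof:** Let $K(x)=\int_0^xJ\,du$ and $R_n=K(\mathbb F_n)-K(F)$. For any df $G$, the relations $G^{-1}(u)\le t$ and $u\le G(t)$ are equivalent. Hence, for $0<u<1$,

$$g(\mathbb F_n^{-1}(u))-g(F^{-1}(u))=\int_T\big(\mathbb 1\{u\le F(t)\}-\mathbb 1\{u\le\mathbb F_n(t)\}\big)\,dg(t).$$

The modulus of the integrand has $\mu$-integral at most $V(\mathbb F_n^{-1}(u))+V(F^{-1}(u))$, and the first of these terms takes only finitely many values. By (2.1), we may therefore multiply by $J(u)$, integrate in $u$ and apply Fubini's theorem. The result is

$$L_n-\theta=-\int_TR_n\,dg. \tag{5.1}$$

Moreover, (2.2), with the substitution $u=1-s$ when $t\ge c$, shows that

$$|R_n(t)|=|\Phi\mathbb S_n(t)|\qquad\text{wherever }|\mathbb S_n(t)|\le\gamma. \tag{5.2}$$

Since $K$ is uniformly continuous, there is an $\eta\in(0,\gamma-\gamma_0]$ such that $\mu(I)\,|K(x)-K(y)|\le\epsilon$ for $|x-y|\le\eta$. If $\Delta_n\le\eta$, then $\int_I|R_n|\,d\mu\le\epsilon$, and $|\mathbb S_n|\le|m|+\eta\le\gamma$ on $T$. The assertion follows from (5.1) and (5.2). $\square$

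**Proof of Theorem 2.1:** Let $h$ be the limit of $\mathbb S_n$ in $\mathbb B$, and let $\epsilon>0$. Take $\delta$ and $I$ from Lemma 3.1, and then $\eta$ from Lemma 5.1. Together the lemmas give

$$|L_n-\theta|\le2\epsilon\qquad\text{whenever }\ \|\mathbb S_n-h\|\le\delta\ \text{ and }\ \Delta_n\le\eta .$$

Under the SLLN in $\mathbb B$, almost surely both conditions hold for all large $n$. Under the WLLN in $\mathbb B$, the probability that one of them fails tends to zero. $\square$

For power-bounded scores, Lemma 4.1 takes the place of Lemma 3.1.

**Proof of Theorem 2.2:** Since $\gamma<1$, the bound on $J$ provides a constant $C$ such that, for $0\le x\le\gamma$,

$$\int_0^x|J_c(s,t)|\,ds\le\begin{cases}Cx^p,&t<c,\\ Cx^q,&t\ge c.\end{cases} \tag{5.3}$$

By Tonelli's theorem, the integral in (2.1) equals $\int_T\int_0^{|m(t)|}|J_c(s,t)|\,ds\,\mu(dt)$, which is finite by (5.3) and (4.1). For every compact interval $I\subset T$ containing $c$, the bound (5.3) also yields

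$$\int_{T\setminus I}|\Phi\mathbb S_n|\,d\mu\le C\big(\rho_I(m)+\rho_I(\mathbb S_n)\big).$$

Let $\epsilon>0$. Lemma 5.1 and Lemma 4.1(1) give $\limsup_nPr(|L_n-\theta|>(1+C)\epsilon)\le\epsilon$. Under (2.4), Lemma 5.1 and Lemma 4.1(2) give $\limsup_n|L_n-\theta|\le(1+C)\epsilon$ almost surely. Letting $\epsilon\downarrow0$ along a sequence proves both laws. $\square$

Independence entered the proof of Theorem 2.1 only through the relation $\Delta_n\to0$. When $h=m$, the usual Riesz-Fischer argument makes even this relation unnecessary.

**Proposition 5.2:** *Assume (2.1), let $\Phi$ map the quasi-Banach function space $\mathbb B$ into $\mathbb L_1(T,\mu)$, and let $m\in\mathbb B$. For every $\epsilon>0$ there is a $\delta>0$ such that every finite sample of points of $T$ with $\|\mathbb S_n-m\|\le\delta$ satisfies $|L_n-\theta|\le\epsilon$. Consequently, for arbitrary $T$-valued random variables $X_i$, if $\|\mathbb S_n-m\|\to0$ almost surely (in probability), then $L_n\to\theta$ in the same sense.*

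**Proof:** Otherwise there is a sequence of samples, which we index by $k$ regardless of their sizes, such that $\|\mathbb S_k-m\|\le(2\kappa)^{-k}$ and $|L_k-\theta|>\epsilon$. As in (3.1), the sums $w_N=\sum_{k\le N}|\mathbb S_k-m|$ converge in $\mathbb B$ to some $w$. For $N'\ge N$ we have $(w_N-w)^+\le|w_{N'}-w|$, so $w_N\le w$ a.e. Hence $\sum_k|\mathbb F_k-F|<\infty$ a.e., and $\mathbb F_k\to F$ a.e. with respect to $\mu$.

Take $I$ from Lemma 3.1, applied to $h=m$ and $\epsilon/2$. Enlarge it so that it contains $c$, and also a point at which $\mathbb F_k\to F$ from each of the intervals $(a,c)$ and $[c,b)$ that has positive $\mu$-measure. At these points $|\mathbb S_k|\to|m|<\gamma$. Since $|\mathbb S_k|$ is nondecreasing on $(a,c)$ and nonincreasing on $[c,b)$, it follows that $|\mathbb S_k|\le\gamma$ a.e. outside $I$ for all large $k$.

The identities (5.1) and (5.2) hold for every sample. Thus, for all large $k$,

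$$|L_k-\theta|\le\int_I|R_k|\,d\mu+\epsilon/2 .$$

The integral tends to zero by bounded convergence, which contradicts $|L_k-\theta|>\epsilon$. $\square$
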